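\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\begin{document}

\title{Near-Linear-Time Deterministic Identification over Binary Symmetric Channels: Order-Optimal Redundancy for Almost All Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how closely efficient codes can approach the deterministic identification (DID) capacity of a binary symmetric channel (BSC). Both error probabilities must be at most $e^{-L}$, where $2\le L\le cn$ and $c$ is a small channel-dependent constant. The best known codes of length $n$ have redundancy of order $\sqrt{nL}\log(n/L)$. We construct systematic codes with redundancy $O(\sqrt{nL})$ whose encoder and tests run in time $n\log^{O(1)}n$. They are reliable once a fraction $\exp(-\sqrt{nL}/\log(n/L))$ of the messages is discarded. The encoder and tests are explicit for $L\le n/\log^{21}n$, and otherwise depend on a random seed that is fixed in advance. A second seeded construction, also in near-linear time, discards no message and has redundancy $O(\sqrt{nL}\log\log(n/L))$. We prove that every code needs redundancy $\Omega(\sqrt{nL})$, and that linear codes need $\Omega(\sqrt{nL}\log(n/L))$ regardless of decoding complexity.
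\end{abstract}

\section{Introduction}

In many signaling and verification tasks, a receiver only needs to know whether one particular message was sent. This is the identification problem of Ahlswede and Dueck~\cite{AD}. Its version without encoder randomization is called \emph{deterministic identification} (DID). The DID capacity of the binary symmetric channel (BSC) is one bit per channel use~\cite{JaJa,AC,SPBD}, and efficient capacity-achieving codes were given in~\cite{VDTB}. The finer question is how large the \emph{redundancy} $n-\log N$ of a code with $N$ messages must be.

Rate--reliability bounds for general channels were obtained in~\cite{CDBW}. For the BSC with errors $e^{-L}$ and $L\asymp n^\alpha$, Liu, Yao, Yan, Ma and Hu~\cite{Liu} placed the optimal redundancy between the orders
\begin{equation}\label{eq:known}
L\log(n/L)\quad\text{and}\quad\sqrt{nL}\,\log(n/L),
\end{equation}
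and left the gap open. Their codes have minimum distance of order $\sqrt{nL}$ and are tested with Hamming shells. By the Hamming bound, no code with such a distance can avoid the logarithm. For continuous inputs, the analogous gap was recently closed by multi-layer codes with codeword-dependent linear tests~\cite{Gauss,Bern}. Those codes are built from spherical arrangements and do not apply to binary inputs.

In this paper, we remove the logarithm with codes that are encoded and tested in near-linear time, at the price of discarding a vanishing fraction of the messages. If no message may be discarded, a random construction replaces the logarithm by a double logarithm. We also show that $\sqrt{nL}$ is the optimal order, and that neither construction can be matched by linear codes or Hamming-shell tests. The main tool is a short checksum with the following property: a nearby message with the same checksum must differ from the receiver's message on a small set of positions that the receiver can compute.

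Several ingredients are borrowed. Codeword-dependent linear tests on several scales come from~\cite{Gauss,Bern}, separated random clusters from~\cite{LS}, expander sketches from sparse recovery~\cite{BGIKS}, and the multilevel protection of labels from~\cite{BZ}. The converse uses the second-moment method of combinatorial testing~\cite{ABDL} and a lower-tail argument known for directed polymers~\cite{CH}.

\section{Problem Formulation}

\subsection{Deterministic Identification Codes}

Let $W=\mathrm{BSC}(\delta)$ with $0<\delta<\frac12$, and let $W_x$ be the output law for the input $x\in\{0,1\}^n$. We write $\log$ for the binary logarithm and $\|\cdot\|$ for the Euclidean norm. Sets are identified with their indicator vectors. We put $\Delta(x,x')=\{i:x_i\ne x_i'\}$ and $a[\Delta]=\sum_{i\in\Delta}a_i$.

\begin{definition}[DID Code]
An $(n,N,\lambda_1,\lambda_2)$ DID code consists of $N$ codewords $x(u)$ and regions $\mathcal D_u\subseteq\{0,1\}^n$ such that
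\[
W_{x(u)}(\mathcal D_u^c)\le\lambda_1,\qquad W_{x(v)}(\mathcal D_u)\le\lambda_2\quad(v\ne u).
\]
The largest value of $\frac1n\log N$ is denoted by $R_m(n)$.
\end{definition}

\subsection{Efficient Schemes}

\begin{definition}[Near-Linear-Time Scheme]
A scheme consists of two deterministic algorithms that run in time $n\log^{O(1)}n$. The encoder forms $x(u)$ by appending $n-k$ bits to $u\in\{0,1\}^k$. The test decides, given $u$ and $y$, whether $y\in\mathcal D_u$. Both may read a \emph{seed}, which is a public bit string fixed once for all messages. The scheme is \emph{$L$-reliable on} $\mathcal M\subseteq\{0,1\}^k$ if $\{(x(u),\mathcal D_u):u\in\mathcal M\}$ is an $(n,|\mathcal M|,e^{-L},e^{-L})$ DID code.
\end{definition}

The seed is part of the description of the code, so encoding remains deterministic. In statements about running time, $\delta$ is a fixed rational number.

\subsection{Auxiliary Results}

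We use the fields $\mathbb F_{2^\ell}$ with $\ell=2\cdot3^i$, defined by the irreducible polynomials $X^\ell+X^{\ell/2}+1$~\cite{vL}. Multiplication and multipoint polynomial evaluation take near-linear time~\cite{GG}. Hence the following standard objects are computable in near-linear time.

\begin{itemize}
\item \emph{Limited independence.} The values of a random polynomial of degree less than $t$ are uniform and $t$-wise independent.
\item \emph{Hashing.} For $r\ge\log k$, an \emph{$r$-hash} is a random $\mathbb F_2$-linear map $h$ on strings of a given length at most $k$. It has $O(r)$ seed bits and $O(r)$ output bits, and $\Prob(h(z)=0)\le2^{-r}$ for every $z\ne0$. To obtain one, read $z$ as a polynomial over $\mathbb F_{2^\ell}$ with $2r\le\ell<6r$ and evaluate it at a random point.
\item \emph{Good codes.} Justesen's code~\cite{Jus}, repeated a constant number of times, is an explicit map $\mathsf G:\{0,1\}^r\to\{0,1\}^{O(r)}$ with minimum distance at least $r$.
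\end{itemize}

Besides Hoeffding's inequality, we need two concentration bounds.

\begin{lemma}[Bellare--Rompel~\cite{BR}]\label{lem:BR}
Let $t\ge4$ be even, and let $X$ be a sum of $k$ variables in $[0,1]$ that are $t$-wise independent. Then $\Prob(|X-\E X|\ge A)\le2(kt/A^2)^{t/2}$ for all $A>0$.
\end{lemma}

\begin{lemma}[Talagrand~\cite{Tal}]\label{lem:Tal}
Let $\mu$ be a product measure on $\{0,1\}^n$, let $Y\subseteq\{0,1\}^n$, and let $t>0$. Let $Y_t$ be the set of $y$ such that, for every $a\in[0,\infty)^n$, some $y'\in Y$ has $a[\Delta(y,y')]\le t\|a\|$. Then $\mu(Y)(1-\mu(Y_t))\le e^{-t^2/4}$.
\end{lemma}

\section{Efficient Second-Order DID over the BSC}

In both theorems, $c$, $C$ and $n_0$ are positive constants that depend only on $\delta$.

\begin{theorem}[Efficient Achievability]\label{thm:ach}
Let $n\ge n_0$ and $1\le L\le cn$, and put $\varepsilon=\exp(-\sqrt{nL}/\log(n/L))$.
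\begin{enumerate}
\item[(a)] There is a near-linear-time scheme with $n-k\le C\sqrt{nL}$ that, for at least $99\%$ of the seeds, is $L$-reliable on a set of at least $(1-\varepsilon)2^k$ messages.
\item[(b)] If $L\le n/\log^{21}n$, the same is achieved by a scheme that uses no seed.
\item[(c)] There is a near-linear-time scheme with
\[
n-k\le C\sqrt{nL}\,\log\log(n/L)
\]
that, for at least $99\%$ of the seeds, is $L$-reliable on all $2^k$ messages.
\end{enumerate}
\end{theorem}

\begin{theorem}[Converse]\label{thm:conv}
Let $n\ge n_0$ and $0<\lambda_1,\lambda_2\le\frac13$, and suppose that $L:=-\ln\min\{\lambda_1,\lambda_2\}\le cn$. Every $(n,N,\lambda_1,\lambda_2)$ DID code satisfies
\[
n-\log N\ge\sqrt{nL}/C.
\]
If the codebook is linear, or if $\mathcal D_u=x(u)\oplus\mathcal D$ for a single set $\mathcal D$, then
\[
n-\log N\ge\sqrt{nL}\,\log(n/L)/C.
\]
\end{theorem}

\begin{remark}
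Under the assumptions of Theorem~\ref{thm:conv}, the two theorems give $1-R_m(n)\asymp\sqrt{L/n}$. For $L\asymp n^\alpha$ with $0\le\alpha<1$, the backoff from capacity is therefore of order $n^{-(1-\alpha)/2}$, and part~(b) attains it with an explicit encoder and explicit tests. Neither bound in~\eqref{eq:known} is tight, but the larger one is the correct order for Hamming-shell tests. In (a) and (b), we do not know how to recognize the discarded messages efficiently.
\end{remark}

\noindent\emph{Geometric preparation.}
We replace the Hamming shell by a weighted Hamming ball whose weights depend on the tested message.

\begin{proposition}\label{prop:test}
Suppose that words $x(u)\in\{0,1\}^n$ and weights $a(u)\in[0,\infty)^n$ satisfy $\|a(u)\|^2\le10n$ and
\[
a(u)[\Delta(x(u),x(v))]\ge d\qquad(u\ne v).
\]
Let $\mathcal D_u$ be the set of $y$ with
\[
\sum_ia_i(u)\bigl(\mathbf 1\{y_i\ne x_i(u)\}-\delta\bigr)\le(1-2\delta)d/2.
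\]
Then both errors are at most $\exp(-(1-2\delta)^2d^2/(20n))$.
\end{proposition}

\begin{proof}
The sum has mean $0$ under $W_{x(u)}$ and mean at least $(1-2\delta)d$ under $W_{x(v)}$. Its terms are independent and range over intervals of lengths $a_i(u)$. Apply Hoeffding's inequality.
\end{proof}

With constant weights, the hypothesis is a minimum-distance condition and costs about $d\log(n/d)$ bits. The next result shows that adapted weights are cheaper.

Consider a checksum $\chi:\{0,1\}^k\to\{0,1\}^r$ and weights $a:\{0,1\}^k\to[0,\infty)^k$. Call $v$ \emph{protected} if $\|a(u)\|\le3\sqrt k$ for all $u$, and
\[
u\ne v,\ \ \chi(u)=\chi(v)\ \Longrightarrow\ a(u)[\Delta(u,v)]\ge d.
\]

\begin{proposition}\label{prop:check}
Let $d$ be a power of two with $\sqrt k\le d\le k/B_0$, where $B_0$ is a large absolute constant. Put $B=k/d$, and let $\nu$ be the power of two with $\frac14\log B<\nu\le\frac12\log B$. There are two seeded pairs $(\chi,a)$, computable in time $k\log^{O(1)}k$, with the following properties for a uniform seed.
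\begin{enumerate}
\item For the first pair, $r=O(d)$, the seed has $O(kB^{-1/2}\log^3k)$ bits, and each fixed $v$ is protected with probability at least $1-e^{-2d/\nu}$.
\item For the second pair, $r=O(d\log\nu)$, and with probability at least $0.99$ every $v$ is protected.
\end{enumerate}
\end{proposition}

The idea is as follows. We compress $u$ by a sparse parity sketch and quantize the sketch in short blocks. Changing typical positions of $u$ lowers the correlation between the sketch and its quantization by a predictable amount. The checksum ensures that the actual loss is either zero or at least twice this prediction. The changed positions must then be atypical. Atypical positions are rare, so they can be given large weights.

\medskip
\noindent\emph{Proof of Proposition~\ref{prop:check}.}
Taking $B_0$ large makes $\nu$ and $k$ as large as needed. Put
\[
\theta=1/\nu,\qquad m=\nu^3,\qquad Q=2^\nu\le\sqrt B,\qquad J=\log\nu.
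\]
For each \emph{scale} $j=1,\dots,J$, let $K$ be the power of two in $[128j,256j)$, and put
\[
w=2^{1-j}d,\quad D=K\nu^2,\quad P=64Kw,\quad M=Pm.
\]
We suppress the index $j$ when possible. Scale $j$ handles the distances in $(w/2,w]$, and these intervals cover $(d/\nu,d]$. We will use
\begin{equation}\label{eq:par}
2^{14}d/\nu\le P\le2^{14}d,\qquad\sum_jP_j\le2^{16}d,
\end{equation}
as well as $M\le k$ and $eB\nu\le e^{4\nu}$.

At each scale, draw a map $g:[k]\times[D]\to[M]$ whose values are uniform and $2MD$-wise independent. The \emph{sketch} $z(u)\in\{\pm1\}^M$ is defined by
\[
z_p(u)=\prod_{(i,l):\,g(i,l)=p}(-1)^{u_i}.
\]
For $\sigma\in\{\pm1\}^M$ with average $\bar\sigma$, put
\[
s_i(\sigma)=\frac1D\sum_{l=1}^D\sigma_{g(i,l)},\qquad
f_i(\sigma)=\Bigl(\nu|s_i(\sigma)-\bar\sigma|-\tfrac14\Bigr)_+.
\]

\begin{lemma}\label{lem:sketch}
With probability at least $1-2e^{-d}$, the following hold.
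\begin{itemize}
\item[(S1)] For every $\Delta\subseteq[k]$ with $w/2<|\Delta|\le w$, the map $g$ takes at least $(1-\theta/8)D|\Delta|$ distinct values on $\Delta\times[D]$.
\item[(S2)] For every $\sigma$, we have $\|f(\sigma)\|^2\le16^{-j}k$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\Delta$ of size $s\in(w/2,w]$. The $Ds$ values of $g$ on $\Delta\times[D]$ are independent. Given its predecessors, each repeats an earlier value with probability at most $Dw/M=\theta/64$. Let $\rho=\theta Ds/8$, an integer with $\rho\ge16\nu s$. The probability of at least $\rho$ repeats is at most
\[
\binom{Ds}{\rho}(\theta/64)^\rho\le(e/8)^\rho\le e^{-16\nu s}.
\]
Since $s>d/\nu$, there are at most $(eB\nu)^s\le e^{4\nu s}$ such sets. Hence (S1) fails with probability at most $\sum_{s>d/\nu}e^{-12\nu s}\le e^{-d}$.

Now fix $\sigma$. For $t\ge0$, Hoeffding's inequality gives $\Prob(f_i>t)\le2e^{-K(t+1/4)^2/2}$. Therefore
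\[
\E f_i^2\le4e^{-K/32}/K\le\tfrac12\,16^{-j}.
\]
The variables $f_i^2/(4\nu^2)$ lie in $[0,1]$ and are $2M$-wise independent. Apply Lemma~\ref{lem:BR} with $t=2M$ and $A=16^{-j}k/(8\nu^2)\ge k/(8\nu^6)$. By~\eqref{eq:par},
\[
kt/A^2\le2^{21}\nu^{15}/B\le1/8.
\]
Thus (S2) fails for this $\sigma$ with probability at most $2\cdot8^{-M}$. A union bound over $\sigma$ gives $2\cdot4^{-M}\le e^{-d}$.
\end{proof}

Split $z(u)$ into $P$ blocks of length $m$. A \emph{codebook} is a family of $Q$ vectors in $\{\pm1\}^m$, indexed by \emph{labels} $q\in\{0,1\}^\nu$. Each block is quantized to a codebook vector that maximizes the inner product with it. The two constructions choose their codebooks differently. In both, let $c(u)\in\{\pm1\}^M$ be the concatenation of the chosen vectors, and put
\begin{align*}
T(u)&=\langle z(u),c(u)\rangle, & \sigma_p(u)&=z_p(u)c_p(u),\\
\xi(u,v)&=T(v)-\langle z(v),c(u)\rangle, & H&=8\theta Dw.
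\end{align*}
Note that $\theta H=P/8$.

\begin{lemma}\label{lem:gap}
Assume (S1), and let $\Delta=\Delta(u,v)$ satisfy $w/2<|\Delta|\le w$. Suppose that
\begin{equation}\label{eq:gap}
\begin{gathered}
T(u)=T(v)\in[\theta M,2\theta M],\\
\text{and either }\ \xi(u,v)=0\ \text{ or }\ \xi(u,v)>H.
\end{gathered}
\end{equation}
Then $f(\sigma(u))[\Delta]\ge|\Delta|/2$.
\end{lemma}

\begin{proof}
Write $\sigma=\sigma(u)$, so that $\bar\sigma=T(u)/M\in[\theta,2\theta]$. Let $n_p$ be the number of pairs in $\Delta\times[D]$ that $g$ maps to $p$. The two sketches differ exactly where $n_p$ is odd, so
\[
F:=\sum_{p:\,n_p\text{ odd}}\sigma_p=\frac{T(u)-\langle z(v),c(u)\rangle}2=\frac{\xi(u,v)}2.
\]
Hence either $F=0$ or $F>4\theta Dw\ge2\bar\sigma D|\Delta|$. In both cases,
\[
\bigl|F-\bar\sigma D|\Delta|\bigr|\ge\theta D|\Delta|.
\]
On the other hand, $D\sum_{i\in\Delta}s_i(\sigma)=\sum_pn_p\sigma_p$. By (S1), this differs from $F$ by at most
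\[
2\sum_p(n_p-1)_+\le\theta D|\Delta|/4.
\]
Consequently $\sum_{i\in\Delta}\nu|s_i(\sigma)-\bar\sigma|\ge\frac34|\Delta|$, and the claim follows.
\end{proof}

It remains to enforce~\eqref{eq:gap} with a short checksum. This is possible because the best vector of a random codebook has only $O(1)$ close competitors on average.

\begin{lemma}\label{lem:quant}
Let $S_1,\dots,S_Q$ be independent copies of a sum $S$ of $m$ independent uniform signs. Put $T=\max_qS_q$ and $Z=\sum_qe^{-4\theta(T-S_q)}$. Then
\begin{gather*}
\Prob(T>2\theta m)\le Qe^{-2\nu},\qquad\Prob(T<\theta m)\le\exp(-e^{0.04\nu}),\\
\E e^{-\theta T}\le e^{-\nu-1},\qquad\E Z\le e^8.
\end{gather*}
\end{lemma}

\begin{proof}
The first bound follows from Hoeffding's inequality and a union bound. Let $p(t)=\Prob(S=t)$ for even $t\in[-m,m]$. With $h_2$ the binary entropy, we have $\binom mi\ge2^{mh_2(i/m)}/(m+1)$. At the first even $t\ge1.1\nu^2$, this gives
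\[
p(t)\ge e^{-(0.605+o(1))\nu}\ge e^{-0.65\nu}.
\]
So $\Prob(T<1.1\nu^2)\le\exp(-e^{0.04\nu})$. This proves the second bound. It also proves the third, since
\[
\E e^{-\theta T}\le e^{-1.1\nu}+e^{\nu^2}\exp(-e^{0.04\nu})\le e^{-\nu-1}.
\]

For the last bound, note that for $t\le3\nu^2$,
\[
\frac{p(t-2)}{p(t)}=\frac{m+t}{m-t+2}\le e^{7\theta}.
\]
For $t\le2\nu^2$, it follows that
\[
\Prob(S>t)\ge\sum_{l=1}^\nu p(t+2l)\ge\nu e^{-7}p(t),
\]
and hence that
\begin{align*}
\E e^{-4\theta(t-S)_+}&\le\Prob(S>t)+p(t)\sum_{l\ge0}e^{-\theta l}\\
&\le(1+2e^7)\,\Prob(S>t).
\end{align*}
Let $T'=\max_{q\ge2}S_q$. By symmetry, $\E Z=Q\,\E e^{-4\theta(T'-S_1)_+}$ and $\Prob(S_1>T')\le1/Q$. Conditioning on $T'$ gives
\[
\E Z\le1+2e^7+Q\,\Prob(T'>2\nu^2)\le2+2e^7\le e^8.\qedhere
\]
\end{proof}

\noindent\textbf{Case 1.} \emph{The first pair.}

Give each block its own independent uniform codebook, and break ties by the first label. Let $\mathbf q(u)\in\{0,1\}^{\nu P}$ be the sequence of chosen labels. Draw a $14P$-hash $h$, and set
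\[
\chi_j(u)=\bigl(T(u),\,h(\mathbf q(u))\bigr).
\]
This takes $O(P)$ bits.

Fix $v$ and $g$. The blocks of $z(v)$ give independent copies $(T_b,Z_b)$, $b\in[P]$, of the variables in Lemma~\ref{lem:quant}. Since $\theta^2M=\nu P$, Hoeffding's inequality and Markov's inequality give, respectively,
\begin{align*}
\Prob(T(v)>2\theta M)&\le Q^Pe^{-2\nu P}\le e^{-P},\\
\Prob(T(v)<\theta M)&\le e^{\nu P}e^{-(\nu+1)P}=e^{-P}.
\end{align*}

Let $\mathcal L$ be the set of label sequences whose concatenated vector $c$ satisfies $T(v)-\langle z(v),c\rangle\le H$. Then $|\mathcal L|\le e^{4\theta H}\prod_bZ_b$, so $\E|\mathcal L|\le e^{8.5P}$. The probability that some sequence in $\mathcal L$ other than $\mathbf q(v)$ has the same hash as $\mathbf q(v)$ is thus at most $2^{-14P}e^{8.5P}\le e^{-P}$.

Outside these three events, $\chi_j(u)=\chi_j(v)$ implies $\mathbf q(u)=\mathbf q(v)$ or $\mathbf q(u)\notin\mathcal L$. Hence, with probability at least $1-3e^{-P}$, condition~\eqref{eq:gap} holds for \emph{every} $u$ with $\chi_j(u)=\chi_j(v)$.

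\medskip
\noindent\textbf{Case 2.} \emph{The second pair.}

Here the encoder checks a local property of each block. Let $z\in\{\pm1\}^m$, and let $(c_q)$ be a codebook. Put $S_q=\langle z,c_q\rangle$ and $T=\max_qS_q$. The codebook \emph{suits} $z$ if $\theta m\le T\le2\theta m$ and some maximizing label $q^*$ satisfies
\begin{equation}\label{eq:suit}
\mathrm{lcp}(q,q^*)\le16+6\theta(T-S_q)\qquad\text{for all }q\ne q^*.
\end{equation}
Here $\mathrm{lcp}$ is the length of the longest common prefix.

A uniform codebook can be generated by drawing $Q$ vectors, marking one maximizer, and then assigning the labels by a uniform bijection. Given the vectors, an unmarked vector shares more than $t$ initial label bits with the marked one with probability at most $2^{-t}$. Since $6\ln2>4$, condition~\eqref{eq:suit} fails with probability at most $2^{-16}\E Z<0.05$. By Lemma~\ref{lem:quant}, the codebook suits $z$ with probability at least $3/4$.

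Draw $m$ independent codebooks, shared by all blocks and scales. With probability at least $1-2^m4^{-m}=1-2^{-m}$, every $z$ is suited by one of them. In each block, the encoder uses the first suitable codebook and the first label $q^*$ satisfying~\eqref{eq:suit}. Then $T(v)\in[\theta M,2\theta M]$ for all $v$.

For $l=32,64,\dots,\nu$, let $\mathbf q^l(u)\in(\{0,1\}^l)^P$ list the $l$-bit prefixes of the chosen labels. Draw a $35P$-hash $h_l$. At most $2^P2^{32P}$ vectors in $(\{0,1\}^l)^P$ have at most $32P/l$ nonzero blocks. With probability at least $1-e^{-P}$, none of them except $0$ lies in the kernel of $h_l$.

Let $\chi_j(u)$ consist of $T(u)$, the $P$ codebook indices, and all values $h_l(\mathbf q^l(u))$. This takes $O(P\log\nu)$ bits.

Assume that all these events occur, that $\chi_j(u)=\chi_j(v)$, and that $\xi(u,v)\le H$. The two messages use the same codebooks. Hence $\xi(u,v)=\sum_b\xi_b$, where $\xi_b\ge0$ is the value of $T-S_q$ for block $b$ of $z(v)$, with $q$ the label chosen by $u$.

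We show by induction that $\mathbf q^l(u)=\mathbf q^l(v)$. For $l=32$, this follows from the property of $h_{32}$. Let $l\ge64$, and suppose that the prefixes of length $l/2$ agree. By~\eqref{eq:suit}, a block with different labels has
\[
6\theta\xi_b\ge l/2-16\ge l/4.
\]
Since $6\theta H=3P/4$, there are at most $3P/l$ such blocks. The property of $h_l$ then gives $\mathbf q^l(u)=\mathbf q^l(v)$.

Taking $l=\nu$ yields $c(u)=c(v)$, so $\xi(u,v)=0$. Thus~\eqref{eq:gap} holds for \emph{all} pairs with $\chi_j(u)=\chi_j(v)$.

\medskip
\noindent\emph{Combining the scales.}
There are at most $(eB\nu)^{d/\nu}\le e^{4d}$ nonzero vectors of weight at most $d/\nu$. With probability at least $1-e^{-d}$, an $8d$-hash $\chi_0$ vanishes on none of them. In both cases, define
\[
\chi=(\chi_0,\chi_1,\dots,\chi_J),\qquad
a_i(u)=1+\sum_{j=1}^J2^{j+1}f^{(j)}_i(\sigma^{(j)}(u)).
\]
By (S2),
\[
\|a(u)\|\le\Bigl(1+\sum_j2^{j+1}4^{-j}\Bigr)\sqrt k\le3\sqrt k.
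\]

Let $u\ne v$ have equal checksums, and put $\Delta=\Delta(u,v)$. The hash $\chi_0$ forces $|\Delta|>d/\nu$. If $|\Delta|>d$, then $a(u)[\Delta]\ge d$ because all weights are at least $1$. Otherwise $2^{-j}d<|\Delta|\le2^{1-j}d$ for some $j\le J$, and Lemma~\ref{lem:gap} gives $a(u)[\Delta]\ge2^j|\Delta|>d$.

The checksum lengths follow from~\eqref{eq:par}. Since $d/\nu\ge\sqrt k/\log k$, the failure probability for a fixed $v$ in Case~1 is at most
\[
(2J+1)e^{-d}+3Je^{-2^{14}d/\nu}\le e^{-2d/\nu}.
\]
In Case~2, the total failure probability is at most
\[
(2J+1)e^{-d}+2^{-m}+J^2e^{-2^{14}d/\nu}\le0.01.
\]

In Case~1, the seed has $O(d\nu^5\log k)$ bits for the maps $g$, $O(dQm)$ bits for the codebooks, and $O(d)$ bits for the hashes. The total is $O(kB^{-1/2}\log^3k)$.

At each scale, the sketch and the weights require $kD$ values of $g$. Quantization, including the check of~\eqref{eq:suit}, takes $PQ^2\log^{O(1)}k$ steps, and $PQ^2=O(dB)=O(k)$. The weights are dyadic rationals with $O(\log k)$ bits. The total time is therefore $k\log^{O(1)}k$.\qed

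\medskip
\noindent\emph{Proof of achievability (Theorem~\ref{thm:ach}).}
Let $d$ be the least power of two with $d\ge\sqrt{20nL}/(1-2\delta)$. Then the error bound of Proposition~\ref{prop:test} is at most $e^{-L}$.

For (a), take $k=n-C'd$. For (c), take $k=n-C'd\lceil\log\log(n/L)\rceil$. Here $C'$ is a large absolute constant. If $c$ is small, then $k\ge n/2$ and Proposition~\ref{prop:check} applies, with $\nu\le\log(n/L)$.

Use the first pair for (a) and the second pair for (c). Pad the checksum to at least $d$ bits, and let $x(u)$ be $(u,\mathsf G(\chi(u)))$ followed by zeros. Use the weights $a(u)$ on the first $k$ positions and weight $1$ on the others. If two checksums differ, the appended parts differ in at least $d$ positions. Hence the protected messages satisfy the hypotheses of Proposition~\ref{prop:test}. This proves (c). For (a), Markov's inequality shows that, with probability at least $1-e^{-d/\nu}\ge0.99$, the unprotected fraction is at most $e^{-d/\nu}\le\varepsilon$.

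For (b), a part of the message serves as the seed. Put $s=\lfloor n/(4\log^2n)\rfloor$, and write the message as $(\omega,u)$, where $\omega$ has $s$ bits and $u$ has $k'=n-s-C'd$ bits. We apply the first pair to $u$. The assumption on $L$ gives $B=k'/d=\Omega(\log^{10.5}n)$. The seed therefore has $O(n/\log^{2.25}n)$ bits, and we read it from a prefix of $\omega$. Denote the resulting checksum by $\chi_\omega$.

Let $d'=\lceil d/\log n\rceil$. Fix distinct elements $\alpha_1,\dots,\alpha_s$ of a field $\mathbb F_{2^\ell}$ with $\ell=O(\log n)$, and put
\[
\mathrm{syn}(\omega)=\Bigl(\sum_i\omega_i\alpha_i^l\Bigr)_{0\le l<d'}.
\]
This syndrome has $O(d)$ bits. It consists of the first $d'$ coefficients of $\sum_i\omega_i/(1-\alpha_iX)$, so it is computable in near-linear time by divide and conquer. By the Vandermonde determinant, distinct strings with equal syndromes differ in more than $d'$ positions.

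Encode the message as
\[
\bigl(\omega,\ u,\ \mathsf G(\mathrm{syn}(\omega),\chi_\omega(u))\bigr),
\]
padded as before, and give the positions of $\omega$ the weight $\lceil\log n\rceil$. Keep the messages $(\omega,u)$ for which $u$ is protected under the seed $\omega$. Their weights have squared norm at most $10n$.

Two distinct kept messages have different appended parts, or equal syndromes and different strings $\omega$, or the same $\omega$ and equal checksums. In each case their weighted distance is at least $d$. A uniform message has a uniform $\omega$ that is independent of $u$, so the discarded fraction is at most $e^{-2d/\nu}\le\varepsilon$.\qed

\medskip
\noindent\emph{Proof of converse (Theorem~\ref{thm:conv}).}
A test must reject every mixture of the other codewords. We first show that this is impossible if the differences in the mixture overlap too little. Put
\[
\phi=\frac{1-\delta}\delta,\qquad\gamma=\delta\phi^2+(1-\delta)\phi^{-2}>1,\qquad\kappa=e\gamma.
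\]

\begin{lemma}\label{lem:mix}
Let $\lambda_1,\lambda_2\le\frac13$ and $W_0(\mathcal D)\ge1-\lambda_1$. Let $\Delta$ be a random subset of $[n]$ that always satisfies $W_\Delta(\mathcal D)\le\lambda_2$, and let $\Delta'$ be an independent copy. Then $V:=\E\kappa^{|\Delta\cap\Delta'|}$ satisfies $\ln V\ge c_1L$, where $c_1>0$ depends only on $\delta$.
\end{lemma}

\begin{proof}
Let $R_\Delta(y)=\prod_{i\in\Delta}\phi^{2y_i-1}$ be the likelihood ratio of $W_\Delta$ to $W_0$, and put $\Lambda(y)=\E R_\Delta(y)$. Under $W_0$, the function $\Lambda$ has mean $1$ and second moment $\E\gamma^{|\Delta\cap\Delta'|}\le V$. The mixture gives $\mathcal D^c$ probability at least $2/3$, so the Cauchy--Schwarz inequality yields $4/9\le\lambda_1V$. Thus $V\ge4/3$ and $\ln(1/\lambda_1)=O(\ln V)$.

To bound $\lambda_2$, let $Y=\{y:\Lambda(y)\le3\lambda_2\}$. Markov's inequality gives $W_0(\mathcal D\setminus Y)\le1/3$, so $W_0(Y)\ge1/3$. The function $\ln\Lambda$ is convex on $\mathbb R^n$. Its gradient is $(2\ln\phi)\,\pi(y)$, where
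\[
\pi_i(y)=\E[R_\Delta(y)\mathbf 1\{i\in\Delta\}]/\Lambda(y).
\]
By Jensen's inequality,
\[
\Lambda(y)^2e^{\|\pi(y)\|^2}\le\E\bigl[R_\Delta(y)R_{\Delta'}(y)e^{|\Delta\cap\Delta'|}\bigr],
\]
and the right side has mean $V$ under $W_0$. The Paley--Zygmund inequality gives $W_0(\Lambda\ge\frac12)\ge1/(4V)$. By Markov's inequality, the set
\[
G=\{y:\Lambda(y)\ge\tfrac12,\ \|\pi(y)\|^2\le\ln(32V^2)\}
\]
therefore has $W_0(G)\ge1/(8V)$.

Apply Lemma~\ref{lem:Tal} with $t=2\sqrt{\ln(32V^2)}$. The complement of $Y_t$ has measure at most $3/(32V^2)<1/(8V)$. Hence there are $y\in G$ and $y'\in Y$ with $\pi(y)[\Delta(y,y')]\le2\ln(32V^2)$. By convexity,
\[
\ln(3\lambda_2)\ge\ln\Lambda(y')\ge-\ln2-4\ln\phi\cdot\ln(32V^2).
\]
Since $V\ge4/3$, this gives $\ln(1/\lambda_2)=O(\ln V)$.
\end{proof}

A uniform $s$-subset $A$ of $[n]$ contains a given set $I$ with probability at most $(s/n)^{|I|}$. Expanding the product $\prod_{i\in\Gamma}(1+(\beta-1)\mathbf 1\{i\in A\})$ gives, for every fixed $\Gamma$ and every $\beta\ge1$,
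\begin{equation}\label{eq:hyp}
\E\beta^{|A\cap\Gamma|}\le\exp(\beta s|\Gamma|/n).
\end{equation}

Consider an arbitrary code, and put $s=\lceil n-\log N\rceil+1$. We may assume $s\le n$, since otherwise $N<2$. For each $s$-set $A$, at most $2^{n-s}\le N/2$ codewords are determined by their coordinates outside $A$. So there is a codeword $x(u)$ such that, for at least half of the sets $A$, another codeword agrees with it outside $A$.

Choose $A$ uniformly among these sets, and let $\Delta\subseteq A$ be the difference between $x(u)$ and one such codeword. Lemma~\ref{lem:mix} applies with $\mathcal D=\mathcal D_u\oplus x(u)$. By~\eqref{eq:hyp},
\[
V-1\le4\bigl(e^{\kappa s^2/n}-1\bigr)\le e^{4\kappa s^2/n}-1.
\]
Hence $4\kappa s^2\ge c_1nL$, which proves the first bound.

Under either hypothesis of the second bound, there is one set $\mathcal D$ with $W_0(\mathcal D)\ge1-\lambda_1$ and $W_\Delta(\mathcal D)\le\lambda_2$ for every difference $\Delta$ of distinct codewords. For a linear code, take the region of the zero codeword. Let $w=\lfloor c_2\sqrt{nL}\rfloor$, where $0<c_2\le1$ and $4\kappa^2c_2^2<c_1$. Suppose that $N\binom nw>2^{n+1}$.

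By pigeonhole, the family $\mathcal F$ of nonzero differences of weight at most $2w$ is nonempty. Choose the law of $\Delta$ on $\mathcal F$ so as to minimize $V$. First-order optimality gives
\[
\E\kappa^{|\Gamma\cap\Delta|}\ge V\qquad\text{for every }\Gamma\in\mathcal F.
\]

Put $\psi(A)=\E\kappa^{2|A\cap\Delta|}$. By~\eqref{eq:hyp} and Markov's inequality applied to $\psi-1$, at least half of the $w$-sets $A$ satisfy $\psi(A)\le e^{4\kappa^2w^2/n}$. The translates of the codebook by these sets cannot be pairwise disjoint. Hence two of the sets satisfy $A\oplus A'\in\mathcal F$, and
\[
V\le\E\kappa^{|A\cap\Delta|+|A'\cap\Delta|}\le\sqrt{\psi(A)\psi(A')}<e^{c_1L}.
\]
This contradicts Lemma~\ref{lem:mix}. Therefore $n-\log N\ge w\log(n/w)-1$, which proves the second bound.\qed

\section{Conclusion}

For errors $e^{-L}$ with $2\le L\le cn$, the optimal redundancy of deterministic identification over the BSC has order $\sqrt{nL}$, whereas linear codes and Hamming-shell tests lose a factor $\log(n/L)$. The optimal order is attained in near-linear time after discarding a vanishing fraction of the messages, and with an explicit encoder and tests when $L\le n/\log^{21}n$. With a random seed fixed in advance, all messages can be kept at the cost of a factor $\log\log(n/L)$.

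Our constants are far too large for practical blocklengths, and we have not determined the leading constant of the redundancy. It also remains open whether, throughout this range of $L$, a polynomial-time scheme can attain redundancy $O(\sqrt{nL})$ while keeping every message.

\end{document}
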